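# The exact Braess ratio of transmission switching in linearized lossless power grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much switching on transmission lines can increase frequency and angle fluctuations. The grid is linearized, lossless and structure preserving, with an infinite reference bus and heterogeneous inertia and damping. The change of power flow caused by switching is included. For uniform disturbances, which have a common spectrum and intensities proportional to damping, the worst variance ratio over all grids and all linear outputs is found exactly. It depends on the spectrum, a limit on line angles and a lower limit on the damping–inertia ratio. It equals a multiplicative distance from the response of one machine to the cone of Stieltjes functions, and it is approached by closing one line of a ring. For nonuniform or correlated disturbances the formula is an upper bound, exact when no lower limit on damping is imposed. With uniform disturbances and fixed line weights, switching on a line never increases the sum of generator frequency variances if and only if the spectrum is a mixture of Ornstein–Uhlenbeck spectra. In that setting, white noise is the only bounded continuous spectrum for which every weighted angle and frequency metric is monotone.

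## 1. Introduction

As inverters replace synchronous machines, power grids lose inertia while their injections fluctuate more. Network topology is an inexpensive resource for limiting the resulting excursions, since the breakers are already installed (Han et al., 2026).

Han and Hill (2020) proposed switching on lines to reduce an $\mathcal H_2$ metric of synchronism. Building on Poolla et al. (2017), they bounded the metric by Laplacian traces and showed that it decreases with the susceptance of every switchable line. Their monotonicity result uses white noise, a uniform disturbance–damping ratio and a fixed operating point. In practice disturbances are correlated in time, as in their own simulations, the ratio varies, and switching moves the power flow. An operator needs to know whether a line can then do harm, and how much.

Harm from an added line is known as Braess's paradox. It is documented for the existence and linear stability of synchronous states and for line loading (Witthaut and Timme, 2012; Coletta and Jacquod, 2016; Schäfer et al., 2022). For white noise, Wang et al. (2021) obtained covariance formulas and matrix bounds. They observed that the shift of power flow may outweigh the benefit of a new line. For Ornstein–Uhlenbeck (OU) noise and a uniform damping–inertia ratio, variance formulas were derived by Coletta et al. (2018) and Ronellenfitsch et al. (2018). To our knowledge, neither the worst possible increase nor the set of spectra that exclude an increase has been determined.

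This paper answers both questions for the linearized lossless model.

- Theorem 1 bounds the increase for any number of switched lines, independently of the size and structure of the grid. The bound is the exact worst case over linear outputs if the disturbances are uniform, or if no lower limit on damping is imposed.
- Theorem 8 identifies the uniform disturbances for which no paradox occurs at fixed line weights. The class is the same for every lower limit on damping. It is also the same if only the unweighted sum of generator frequency variances is observed.

The closest mathematical antecedents are the theorem of Löwner (1934) on monotone matrix functions and its treatments by Sparr (1980) and Ameur (2003, 2014). The duality and partial fractions in Lemma 5 follow that line of work. Those results concern arbitrary symmetric matrices. Here the damping need not commute with the network, and extremal examples must be built from positive lines, diagonal inertia and solutions of the power flow equations.

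## 2. Dynamic Models

Consider a connected lossless grid with constant voltage magnitudes. Bus $0$ is an infinite bus with $\theta_0=0$. Every other bus obeys

$$m_i\ddot\theta_i+d_i\dot\theta_i=P_i+u_i-\sum_j b_{ij}\sin(\theta_i-\theta_j).$$

Here $d_i>0$, $P_i$ is the nominal injection and $u_i$ is the disturbance. The capacity $b_{ij}>0$ of a line includes the voltage magnitudes. Buses with $m_i>0$ are called generators, and buses with $m_i=0$ are load buses. Parallel lines are allowed, and a generator may have several lines.

An equilibrium is *$\gamma$-cohesive*, where $0\le\gamma<\pi/2$, if the angle $\theta_e$ across every line in service satisfies $|\theta_e|\le\gamma$. Deviations from it satisfy, to first order,

$$M\ddot\theta+D\dot\theta+L\theta=u,\qquad L=\sum_e b_e\cos(\theta_e)\,a_ea_e^T\succ0, \tag{1}$$

where $M=\operatorname{diag}(m_i)$, $D=\operatorname{diag}(d_i)$, and $a_e$ is the incidence vector of line $e$ with bus $0$ deleted. The case $\gamma=0$ describes fixed line weights, as in the DC approximation.

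Define

$$H(s)=(s^2M+sD+L)^{-1},\qquad Z(s)=sH(s).$$

For $\operatorname{Re}s\ge0$ and $s\ne0$, the Hermitian part of $sM+D+L/s$ is at least $D$. Hence $Z$ is analytic and bounded in the closed right half-plane.

## 3. Synchronization performance metrics

For a real vector $c$ and a positive semidefinite matrix function $S$, put

$$J(c;S)=\frac1{2\pi}\int_{-\infty}^{\infty}c^TZ(j\omega)S(\omega)Z(j\omega)^*c\,d\omega\in[0,\infty].$$

If $u$ is stationary with spectral density $S_u$, then $J(c;S_u)$ is the variance of $c^T\dot\theta$, and $J(c;S_u/\omega^2)$ is the variance of $c^T\theta$. The metric of Han and Hill (2020) has the form

$$\mathcal S=\sum_eW_{1,e}\operatorname{Var}(a_e^T\theta)+\sum_{i:\,m_i>0}W_{2,i}\operatorname{Var}(\dot\theta_i) \tag{2}$$

with positive weights. For white noise it is a squared $\mathcal H_2$ norm. When two grids are compared, the first sum runs over the lines present before switching.

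Call $\psi:(0,\infty)\to[0,\infty)$ *admissible* if it is continuous, is not identically zero, and is bounded by a multiple of $1+1/x$. We consider disturbances with

$$\psi_-(\omega^2)D\preceq S(\omega)\preceq\psi_+(\omega^2)D \tag{3}$$

for admissible $\psi_-\le\psi_+$. This allows different spectra at different buses, as well as spatial correlation. The disturbance is *uniform* if $\psi_-=\psi_+=\psi$, and we then write $S=\psi D$.

A *switching instance* consists of two grids with the same buses and the same $M$, $D$ and $S$, such that:

- the second grid contains every line of the first;
- each grid is linearized at a $\gamma$-cohesive equilibrium, possibly with different injections;
- (3) holds and $D\succeq\sigma M$.

The number $\sigma\ge0$ is a lower limit on the damping–inertia ratio, so $\sigma=0$ imposes no restriction. Primes denote quantities after switching.

The *Braess ratio* $\mathcal B=\mathcal B(\psi_-,\psi_+,\sigma,\gamma)$ is the infimum of all $C>0$ such that $J'(c;S)\le C\,J(c;S)$ for every instance and every $c$. Throughout, $\inf\emptyset=\infty$.

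Two further notions are needed. The *single-machine response* is $\psi^0=\psi$ and, for $\sigma>0$,

$$\psi^\sigma(\lambda)=\frac1\pi\int_{-\infty}^{\infty}\frac{\sigma\omega^2\,\psi(\omega^2)}{(\lambda-\omega^2)^2+\sigma^2\omega^2}\,d\omega. \tag{4}$$

This equals $2J$ for one machine with unit inertia, damping $\sigma$ and stiffness $\lambda$. It is continuous in $\lambda>0$ when $\psi$ is admissible.

A *Stieltjes function* has the form

$$g(x)=\int_{[0,\infty]}\frac{1+t}{x+t}\,d\rho(t), \tag{5}$$

where $\rho$ is a finite nonnegative measure and the integrand is $1$ at $t=\infty$. Such a $g$ is nonincreasing, and $xg(x)$ is nondecreasing. As a spectrum, $g(\omega^2)$ is a mixture of OU spectra $1/(\omega^2+a^2)$, with white noise and $1/\omega^2$ included as limits.

## 4. Impact of line switching on the metrics

**Theorem 1** (Exact Braess ratio). *Let $\psi_-\le\psi_+$ be admissible, $\sigma\ge0$ and $0\le\gamma<\pi/2$. Put $\chi=\cos\gamma$, $f_\pm=\psi_\pm^\sigma$ and*

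$$\Delta=\inf\Big\{C>0:\ \text{some Stieltjes }g\text{ satisfies }\ \frac{f_+(\chi x)}{C}\le g(x)\le f_-(x)\ \text{ for all }x>0\Big\}. \tag{6}$$

*(a) In all cases, $\mathcal B\le\Delta$.*

*(b) If $\psi_-=\psi_+$ or $\sigma=0$, then $\mathcal B=\Delta$. This value is approached by instances in which one line is switched on and completes a ring, the injections are unchanged, $S$ is diagonal and $c$ is supported on generators.*

### 4.1 Upper bound

**Lemma 2.** *For every $a\ge0$ and every real $c$,*

$$2J\big(c;\,D/(\omega^2+a^2)\big)=c^T(L+aD+a^2M)^{-1}c. \tag{7}$$

**Proof.** On the imaginary axis, $Z^{-1}+(Z^*)^{-1}=2D$, so $c^TZDZ^*c=\operatorname{Re}(c^TZc)$. For $a>0$, the Poisson formula for the bounded harmonic function $\operatorname{Re}(c^TZc)$ gives

$$\frac1\pi\int\frac{\operatorname{Re}(c^TZ(j\omega)c)}{\omega^2+a^2}\,d\omega=\frac{c^TZ(a)c}{a}=c^TH(a)c.$$

The case $a=0$ follows by monotone convergence. ∎

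**Remark 1.** Lemma 2 is a form of the fluctuation–dissipation relation (Callen and Welton, 1951). For related formulas on homogeneous lattices, see Caprini and Marini Bettolo Marconi (2020). Applied to one machine, it gives

$$\Big(\frac1{x+a^2}\Big)^{\sigma}(\lambda)=\frac1{\lambda+a^2+\sigma a},\qquad 1^\sigma=1. \tag{8}$$

The second identity follows from the first on multiplying by $a^2$ and letting $a\to\infty$.

The next lemma represents each output of a heterogeneous grid as a mixture of single machines, all with damping $\sigma$.

**Lemma 3.** *Let $D\succeq\sigma M$, let $c$ be real, and put $s(w)=\sqrt{w+\sigma^2/4}-\sigma/2$. There is a nonnegative measure $\eta$ on $(0,\infty)$ such that*

$$\int\frac{d\eta(\lambda)}{\lambda+w}=c^T\big(L+s(w)(D-\sigma M)+wM\big)^{-1}c\qquad(w>0), \tag{9}$$

*and $2J(c;\psi D)=\int\psi^\sigma d\eta$ for every measurable $\psi\ge0$.*

**Proof.** Denote the right side of (9) by $G(w)$. If $\operatorname{Im}w>0$, then $\operatorname{Im}s(w)>0$, so the matrix being inverted has positive definite imaginary part. Thus $G$ is analytic off $(-\infty,0]$, is nonnegative on $(0,\infty)$, and satisfies $\operatorname{Im}G\le0$ in the upper half-plane.

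These properties characterize Stieltjes functions (Schilling et al., 2012, Chapter 7). Since $G(0+)$ is finite and $G(\infty)=0$, the representing measure has no atom at $0$ or $\infty$. This gives (9).

Both $2J(c;\psi D)$ and $\int\psi^\sigma d\eta$ are integrals of $\psi$ against nonnegative measures on $(0,\infty)$. For $\psi=1/(x+a^2)$, both equal $G(a^2+\sigma a)=c^TH(a)c$, by (7) and (8). A measure is determined by its Stieltjes transform, so the two measures coincide. ∎

**Proof of Theorem 1(a).** Each old line has weight at most $b_e$ before switching and at least $\chi b_e$ afterwards. New lines have positive weight. Hence $L'\succeq\chi L$.

The function $s$ is concave with $s(0)=0$, so $s(\chi t)\ge\chi s(t)$. By (9), for $t>0$,

$$\int\frac{d\eta'(\lambda)}{\lambda/\chi+t}
=c^T\Big(\frac{L'}{\chi}+\frac{s(\chi t)}{\chi}(D-\sigma M)+tM\Big)^{-1}c
\le\int\frac{d\eta(\lambda)}{\lambda+t}.$$

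Monotone convergence extends this comparison to the kernels $1/x$ and $1$. Integrating against $\rho$ gives $\int g(\lambda/\chi)\,d\eta'\le\int g\,d\eta$ for every Stieltjes $g$.

If $C$ and $g$ are as in (6), then (3) and Lemma 3 give

$$2J'\le\int f_+\,d\eta'\le C\int g(\lambda/\chi)\,d\eta'\le C\int g\,d\eta\le C\int f_-\,d\eta\le2CJ.\qquad∎$$

### 4.2 Construction of worst-case grids

Let $K$ be the Kron reduction of $L$ to the generators, that is, the Schur complement of the load block. Let $M_g$ be the generator block of $M$. For $c$ supported on generators, define

$$V(f;K,c)=y^Tf(A)y,\qquad A=M_g^{-1/2}KM_g^{-1/2},\quad y=M_g^{-1/2}c.$$

For continuous $f$, this quantity is continuous in $K\succ0$.

**Lemma 4** (Least damping). *Fix $L$, $M$, an admissible $\psi$ and a vector $c$ supported on generators.*

*(a) As $D\to\sigma M$ through positive diagonal matrices, $2J(c;\psi D)\to V(\psi^\sigma;K,c)$.*

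*(b) Suppose that $L$ is irreducible and tridiagonal, with last index $h$. Let $d_h=\varepsilon$ and $d_i=\varepsilon^2$ for $i\ne h$. Put $D_0=D-d_he_he_h^T$. Then $J(c;\psi D_0)\to0$ as $\varepsilon\to0$.*

**Proof.** With $z=H(j\omega)c$,

$$2J(c;\psi D)=\frac1\pi\int\psi(\omega^2)\,\omega^2\,\|D^{1/2}z\|^2\,d\omega. \tag{10}$$

We claim that

$$\|z\|\le \text{const}/(1+\omega^2) \tag{11}$$

uniformly for $D$ near $\sigma M$. If $\sigma>0$, the claim is for all $\omega$. If $\sigma=0$, it is for $\omega^2$ outside any fixed neighborhood $U$ of the spectrum of $A$.

The load block satisfies $\|(L_{ll}+j\omega D_l)^{-1}\|\le\|L_{ll}^{-1}\|$. Eliminating it leaves the matrix $-\omega^2M_g+O(1+|\omega|)$, which proves (11) for large $|\omega|$. On the remaining compact set, the limit matrix $L+(j\sigma\omega-\omega^2)M$ is invertible, because $\omega^2-j\sigma\omega$ is not an eigenvalue of $A$. There (11) follows by continuity.

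(a) For $\sigma>0$, apply dominated convergence in (10) and diagonalize $A$.

For $\sigma=0$, let $\eta$ be the measure of Lemma 3. By (11), the integral of $1+1/x$ against $\eta$ outside $U$ is $O(\|D\|)$. By (9), the Stieltjes transform of $\eta$ tends to $y^T(A+w)^{-1}y$. Thus $\eta$ has bounded mass, and every weak limit is supported on the spectrum of $A$ and has this transform. It is therefore the spectral measure of $A$ at $y$. Continuity and the growth bound of $\psi$ give the assertion.

(b) Take a compact interval in $(0,\infty)$ whose interior contains the spectrum of $A$. By (11), the values of $\omega^2$ outside it contribute $o(1)$.

On the interval, the map $z\mapsto((L-\omega^2M)z,\,z_h)$ is injective by the three-term recurrence. Compactness gives

$$\|z\|\le\text{const}\,\big(\|(L-\omega^2M)z\|+|z_h|\big).$$

Since $(L-\omega^2M)z=c-j\omega Dz$, we obtain $\|z\|^2\le\text{const}\,(1+|z_h|^2)$ for small $\varepsilon$. The interval therefore contributes at most $O(\varepsilon^2)+O(\varepsilon)J(c;\psi D)$. This tends to zero by (a). ∎

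The next lemma gives a finite certificate that no Stieltjes function lies between two given functions. The perfect square in the certificate is what makes one switched line sufficient.

**Lemma 5** (Interlacing certificate). *Let $f_1,f_2\ge0$ be continuous on $(0,\infty)$. Suppose that no Stieltjes $g$ satisfies $f_1\le g\le f_2$. Then there are nodes*

$$0<\alpha_1<\beta_1<\dots<\alpha_n<\beta_n$$

*and a real polynomial $p$ of degree at most $n-1$ such that the coefficients $\mu_i,\nu_i\ge0$ in*

$$R(t):=\frac{p(t)^2}{\prod_i(t+\alpha_i)(t+\beta_i)}=\sum_i\frac{\mu_i}{t+\alpha_i}-\sum_i\frac{\nu_i}{t+\beta_i} \tag{12}$$

*satisfy*

$$\sum_i\nu_if_1(\beta_i)>\sum_i\mu_if_2(\alpha_i). \tag{13}$$

**Proof.** If $f_1(x)>f_2(x)$ somewhere, take $n=1$, $p=1$, $\alpha_1=x$ and $\beta_1$ slightly larger. Assume from now on that $f_1\le f_2$.

*Separation.* The measures in (5) with mass $g(1)\le f_2(1)$ form a weakly compact set. Hence the constraints $f_1\le g\le f_2$ are already infeasible on a finite set $X$ containing $1$.

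The restrictions of Stieltjes functions to $X$ form a closed convex cone, since it has the compact base $g(1)=1$. Separate this cone strictly from the box $\prod_{x\in X}[f_1(x),f_2(x)]$. This gives $\xi\in\mathbb R^X$ with

$$R_\xi(t):=\sum_x\frac{\xi_x}{t+x}\ge0\quad(t\ge0),\qquad
E(\xi):=\sum_x\xi_x^+f_2(x)-\sum_x\xi_x^-f_1(x)<0,$$

where $\xi^\pm$ are the positive and negative parts.

*Reduction to a square.* Fix a closed orthant containing $\xi$. Its vectors $\zeta$ with $R_\zeta\ge0$ on $[0,\infty)$ form a closed pointed cone, on which $E$ is linear. We may therefore assume that $\xi$ spans an extreme ray of this cone.

Let $x_1<\dots<x_N$ be the support of $\xi$. Write $R_\xi=Q/\prod_i(t+x_i)$, where $\deg Q\le N-1$.

A polynomial that is nonnegative on $[0,\infty)$ is a sum of terms $p^2$ and $tp^2$ (Pólya and Szegő, 1976, Part VI). Let $Q_1$ be a nonzero term of such a sum for $Q$. Then $0\le Q_1\le Q$ on $[0,\infty)$. Thus $Q_1/\prod_i(t+x_i)=R_\zeta$ for some $\zeta$ supported in the support of $\xi$.

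Both $\xi\pm\varepsilon\zeta$ lie in the cone for small $\varepsilon$. Extremality forces $\zeta$ to be proportional to $\xi$. Consequently $Q$ itself has the form $p^2$ or $tp^2$.

*Parity.* If $Q=tp^2$, replace the factor $t$ by $(t+\delta)^2/(t+\delta)$ with small $0<\delta<x_1$. This adds a node $\delta$ with zero residue and changes the other residues only slightly. So $E$ remains negative.

The numerator is now a square whose degree is less than the number of nodes. The residues therefore alternate weakly in sign, starting with a nonnegative one at the smallest node.

If the number of nodes is odd, multiply by $T/(t+T)$ with large $T$. The old residues change only slightly. The new residue is nonpositive and cannot increase $E$. We now have (12), and $E<0$ is (13). ∎

A *string* has masses $m_1,\dots,m_n>0$ and springs $k_1,\dots,k_{n+1}>0$. Its stiffness matrix is

$$K'=\sum_{i=1}^{n+1}k_i(e_i-e_{i-1})(e_i-e_{i-1})^T,\qquad e_0=e_{n+1}=0.$$

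*Cutting spring $\ell$* removes the $\ell$-th term and leaves a matrix $K\succ0$.

**Lemma 6** (Realization by a string). *Take interlacing nodes and a polynomial of degree at most $n-1$ as in (12). There are a string, cut at spring $n+1$, and a real vector $c$ such that, for every $f$,*

$$V(f;K,c)=\sum_i\mu_if(\alpha_i),\qquad V(f;K',c)=\sum_i\nu_if(\beta_i).$$

**Proof.** Interlacing gives

$$\prod_i\frac{t+\beta_i}{t+\alpha_i}=1+\sum_i\frac{r_i}{t+\alpha_i},\qquad r_i>0.$$

We use Stieltjes's continued fraction theorem (Gantmacher and Krein, 2002, Supplement II). It states that, for positive $r_i$ and distinct positive $\alpha_i$, there are positive $m_1,\dots,m_n$ and $k_1,\dots,k_n$ with

$$e_n^T(K+tM_g)^{-1}e_n=\sum_i\frac{r_i}{t+\alpha_i}.$$

Take $k_{n+1}=1$, so that $K'=K+e_ne_n^T$. The pencil $(K,M_g)$ has eigenvalues $\alpha_i$. By the matrix determinant lemma, $(K',M_g)$ has eigenvalues $\beta_i$.

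Since every $r_i$ is positive, every eigenvector of $(K,M_g)$ has nonzero last entry. We can therefore choose $c$ with

$$c^T(K+tM_g)^{-1}e_n=\frac{p(t)}{\prod_i(t+\alpha_i)}.$$

The Sherman–Morrison formula now gives

$$c^T(K+tM_g)^{-1}c-c^T(K'+tM_g)^{-1}c=R(t).$$

The two terms on the left have disjoint poles. Comparing residues proves the lemma. ∎

It remains to turn a string into a grid. Closing one line must load the entire string almost to the angle limit. It must also replace the weaker disturbance by the stronger one.

**Lemma 7** (Realization by a ring). *Assume $\psi_-=\psi_+$ or $\sigma=0$. Take a string cut at spring $\ell\ge2$, and let $c$ be supported on masses $1,\dots,\ell-1$. There is a sequence of instances of the kind described in Theorem 1(b) along which*

$$2J\to V(f_-;K,c),\qquad 2J'\to V(f_+;\chi K',c).$$

**Proof.** *Network.* Place a generator at each mass, bus $0$ at the left end and a load bus $r$ at the right end.

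Suppose first that $\gamma>0$, and choose a flow $\Phi>0$. Replace spring $i$ by a chain of

$$N_i=\lceil\Phi/(k_i\sin\gamma)\rceil$$

lines of capacity $N_ik_i$, joined at load buses. When this chain carries $\Phi$, each of its lines has angle

$$\gamma_i=\arcsin\frac{\Phi}{N_ik_i}\le\gamma.$$

Moreover, $\gamma_i\to\gamma$ as $\Phi\to\infty$.

Put $\Theta=\sum_iN_i\gamma_i$. Join $r$ to bus $0$ by a return chain of $N_0\ge2\Theta/\gamma$ lines of capacity $B$, again through load buses. Set

$$P_r=\Phi+B\sin(\Theta/N_0),$$

and give every other non-reference bus zero injection. The switched line is the last line of spring $\ell$.

If $\gamma=0$, use the same network with all $N_i=1$, $N_0=1$ and zero injections.

*Equilibria.* With the line closed, there is an equilibrium with $\theta_r=\Theta$ and flow $\Phi$ along the string. It is $\gamma$-cohesive.

With the line open, the string carries no flow. Each return line has angle $\arcsin(\sin(\Theta/N_0)+\Phi/B)$, which is at most $\gamma$ for large $B$. For $\gamma=0$, all angles are zero in both grids.

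*Stiffness.* In the open grid, $L$ has two diagonal blocks. The block containing the support of $c$ reduces exactly to the corresponding block of $K$.

In the closed grid, chain $i$ reduces to a spring $k_i\cos\gamma_i$. The return chain has compliance $N_0/(B\cos(\Theta/N_0))$. Letting $B\to\infty$ and then $\Phi\to\infty$, the Kron reduction of $L'$ tends to $\chi K'$.

*Disturbance.* Fix such a network. If $\psi_-=\psi_+=\psi$, take $D=\sigma M+\varepsilon I$ and $S=\psi D$, and apply Lemma 4(a).

If $\sigma=0$, let $h$ be the neighbor of bus $0$ on the return chain. Choose $D$ as in Lemma 4(b), and set

$$S=\psi_-D_0+\psi_+d_he_he_h^T.$$

Before switching, $h$ and the support of $c$ lie in different blocks. Hence $J(c;S)=J(c;\psi_-D)$.

After switching, $L'$ is irreducible and tridiagonal with last index $h$. By Lemma 4(b),

$$0\le J'(c;\psi_+D)-J'(c;S)\le J'(c;\psi_+D_0)\to0.$$

In both cases, Lemma 4(a) and the continuity of $V$ give the required sequence. ∎

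**Proof of Theorem 1(b).** Let $0<C<\Delta$. Lemma 5 applies to $f_1(x)=f_+(\chi x)/C$ and $f_2=f_-$. Lemma 6 then gives a string with

$$V(f_+;\chi K',c)>C\,V(f_-;K,c).$$

By Lemma 7, some ring instance has $J'>CJ$. Thus $\mathcal B\ge\Delta$. ∎

**Remark 2.** The extremal rings may be long. For $\gamma>0$ they may also have a large angle across the open breaker, since only lines in service are constrained. When $\sigma>0$ and $\psi_-\ne\psi_+$, only the upper bound is claimed.

## 5. Consequences for transmission switching

### 5.1 Disturbances that exclude the paradox

The output $c$ in Lemma 6 may combine many generators with different signs. The next theorem shows that such outputs are not needed to exhibit a paradox.

**Theorem 8** (Classification). *Let $\gamma=0$, fix $\sigma\ge0$, and let $S=\psi D$ with $\psi$ admissible. The following are equivalent.*

1. *$\psi$ is a Stieltjes function.*
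2. *$J'(c;S)\le J(c;S)$ in every instance and for every $c$.*
3. *In no instance does switching on one line increase $\sum_{i:\,m_i>0}J(e_i;S)$.*

*If these fail, there is an instance without load buses in which one line increases both this sum and $J(e_i;S)$ for a generator $i$ adjacent to bus $0$.*

**Proof.** Put $f=\psi^\sigma$.

*Step 1: $f$ is Stieltjes if and only if $\psi$ is.* Only $\sigma>0$ needs proof. By (8), the map $g\mapsto g^\sigma$ takes the Stieltjes cone onto itself. Indeed, $a\mapsto a^2+\sigma a$ is a bijection of $[0,\infty)$, and $(1+a^2+\sigma a)/(1+a^2)$ is bounded above and below.

Suppose that $\psi^\sigma=g^\sigma$ with $g$ Stieltjes. Lemma 3, applied to one machine with unit inertia and damping $d\ge\sigma$, gives $\psi^d(\lambda)=g^d(\lambda)$. By (4), both sides are analytic in $d>0$, so they agree for all $d>0$. Letting $d\to0$ and using Lemma 4(a) gives $\psi=g$.

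Theorem 1(a) now shows that 1 implies 2, and 2 clearly implies 3.

For the rest of the proof, assume that $f$ is not Stieltjes. By Lemma 4(a), it suffices to obtain strict increases with $V(f;L,e_i)$ in place of $J(e_i;S)$.

If $f(x)<f(x')$ for some $x<x'$, take one machine of unit inertia and raise its stiffness from $x$ to $x'$ with a parallel line. We may therefore assume that $f$ is nonincreasing.

*Step 2: a modified certificate.* Apply Lemma 5 with $f_1=f_2=f$. Multiply $R$ by $2T^2/((t+T)(t+2T))$. As $T\to\infty$, the old residues converge and the two new residues are $O(1/T)$. Since $f$ is bounded at infinity, (13) persists for large $T$.

We may thus assume $\deg p\le n-2$. Then $R(t)=O(t^{-4})$, which gives

$$\sum_i\mu_i=\sum_i\nu_i,\qquad\sum_i\mu_i\alpha_i=\sum_i\nu_i\beta_i. \tag{14}$$

A monotone function is differentiable almost everywhere. Choose a point $x_0>0$ of differentiability that is not a node. Put $F(x_0)=0$ and

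$$F(x)=\frac{f(x)-f(x_0)-f'(x_0)(x-x_0)}{(x-x_0)^2}\qquad(x\ne x_0).$$

Apply Lemma 6 to the polynomial $(t+x_0)p(t)$, and call the resulting vector $v$. Its weights are $\mu_i(\alpha_i-x_0)^2$ and $\nu_i(\beta_i-x_0)^2$. By (13) and (14),

$$\delta:=V(F;K',v)-V(F;K,v)>0.$$

Rescale $v$, and $\delta$ accordingly, so that $\sqrt2\,\|v\|_1<x_0$.

*Step 3: removal of the signs.* Take two copies of the cut string, both attached to bus $0$. The switched line joins their last masses and has capacity $k_{n+1}/2$. In symmetric and antisymmetric coordinates, switching changes $K\oplus K$ to $K\oplus K'$.

The nonnegative vector $w=\sqrt2\,(v^+,v^-)$ has antisymmetric component $v$. Let $A$ and $A'$ be the mass-normalized matrices of the doubled grid, and put $y=M_g^{-1/2}w$. Then

$$y^TF(A')y-y^TF(A)y=\delta. \tag{15}$$

*Step 4: small generators.* Add $N$ generators of inertia $\varepsilon$. Join each of them to every bus $i$ with $w_i>0$ by a line of capacity $\varepsilon w_i$. Also join each to bus $0$ by a line of capacity $\varepsilon(x_0-\|w\|_1)$.

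Vectors supported on the new generators with zero sum are eigenvectors of the mass-normalized Laplacian, with eigenvalue $x_0$. On their orthogonal complement, that matrix is

$$\mathcal A_\varepsilon=\begin{bmatrix}x_0&-\sqrt{N\varepsilon}\,y^T\\-\sqrt{N\varepsilon}\,y&A+O(\varepsilon)\end{bmatrix}.$$

Keep $N$ fixed and let $\varepsilon\to0$. Let $\lambda_k$ be the eigenvalues, with orthonormal eigenvectors $(\tau_k,z_k)$, where $\tau_k$ is scalar. Since $(\mathcal A_\varepsilon)_{11}=x_0$,

$$f(\mathcal A_\varepsilon)_{11}=f(x_0)+\sum_k\tau_k^2(\lambda_k-x_0)^2F(\lambda_k).$$

Exactly one eigenvalue tends to $x_0$. The Schur complement shows that it is $x_0+O(\varepsilon)$. Its term is therefore $o(\varepsilon)$, by differentiability of $f$ at $x_0$.

For the other eigenvalues, use $(\lambda_k-x_0)\tau_k=-\sqrt{N\varepsilon}\,y^Tz_k$. Since $F$ is continuous near the spectrum of $A$, their terms sum to $N\varepsilon\,(y^TF(A)y+o(1))$.

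By symmetry, each new generator $i$ satisfies

$$V(f;L,e_i)=\frac{(N-1)f(x_0)+f(\mathcal A_\varepsilon)_{11}}{N\varepsilon}
=\frac{f(x_0)}{\varepsilon}+y^TF(A)y+o(1).$$

The same formula holds after switching, with $A'$ in place of $A$. By (15), the value at each new generator increases by $\delta+o(1)$.

The total change at the $2n$ string generators tends to a limit independent of $N$. Taking $N$ large and then $\varepsilon$ small makes the sum over all generators increase. The new generators are adjacent to bus $0$, which proves the last assertion too. ∎

**Corollary 9.** *Let $\gamma=0$, fix $\sigma\ge0$, and let $S_u=\varphi(\omega^2)D$ with $\varphi$ bounded and admissible. The metric (2) is nonincreasing in every instance and for all positive weights if and only if $\varphi$ is constant.*

**Proof.** If $\varphi$ is constant, both $\varphi$ and $\varphi/x$ are Stieltjes, and Theorem 8 applies to every term of (2).

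If one of these functions is not Stieltjes, Theorem 8 gives an increase in the variance of a generator frequency or of the angle across a line to bus $0$. Making all other weights small increases (2).

Hence both functions must be Stieltjes. Then $\varphi$ is nonincreasing and $x\cdot(\varphi/x)$ is nondecreasing, so $\varphi$ is constant. ∎

### 5.2 Evaluation of the ratio

Two evaluations of the single-machine response at a time suffice to estimate (6).

**Proposition 10.** *In the setting of Theorem 1, let $q\in(0,\infty]$ be the least constant such that*

$$f_+(\chi x)\min\{1,x/y\}\le q\,f_-(y)\qquad(x,y>0),$$

*with $q=\infty$ if there is no finite one. Then $q\le\Delta\le4q$. If $\psi_-=\psi_+$ or $\sigma=0$, every number below $q$ is exceeded by the ratio $J'/J$ at a single generator in some instance.*

**Proof.** Every Stieltjes function satisfies $g(x)\min\{1,x/y\}\le g(y)$. Hence $q\le\Delta$.

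For the other inequality we use the concave majorant argument of interpolation theory (Peetre, 1968). Suppose that $q<\infty$, and put

$$U(y)=\sup_xf_+(\chi x)\min\{x,y\}.$$

Then $yf_+(\chi y)\le U(y)\le qyf_-(y)$. Moreover, $U$ is nondecreasing and $U(y)/y$ is nonincreasing. The concave function $\widehat U(y)=\inf_tU(t)(1+y/t)$ therefore lies between $U$ and $2U$.

Write $\widehat U(y)=c_0+c_1y+\int\min\{y,t\}\,d\rho(t)$, with nonnegative coefficients and measure. Define the Stieltjes function

$$g_0(y)=\frac{c_0}{y}+c_1+\int\frac{t}{y+t}\,d\rho(t).$$

It satisfies $\widehat U/2\le yg_0\le\widehat U$. Thus $g=g_0/(2q)$ is feasible in (6) with $C=4q$.

For the last assertion, apply Lemma 7 with $c=e_1$, $\ell=2$, $m_1=1$ and $k_1=y$. Then $V(f_-;K,c)=f_-(y)$.

- If $x>y$, take $n=1$ and $k_2=x-y$. The value after switching is $f_+(\chi x)$.
- If $x<y$, take $n=2$ and $m_2=y/x-1$, and let $k_2\to\infty$ and $k_3\to0$. The lowest eigenvalue of $(K',M_g)$ tends to $x$, and its weight tends to $1/(m_1+m_2)=x/y$. The other mode contributes a nonnegative amount.

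The case $x=y$ follows by continuity. ∎

Thus, in the exact cases of Theorem 1, observing a single generator loses at most a factor of $4$.

**Corollary 11** (Colored disturbances). *Let $S_u=\varphi(\omega^2)D$ with $\varphi$ bounded and admissible. Let $\sigma\ge0$ and $0\le\gamma<\pi/2$.*

*(a) If $\varphi(x)=(1+\tau^2x)^{-r}$ with $\tau>0$, the Braess ratio for frequency is $(\sec\gamma)^r$ when $0\le r\le1$. It is infinite when $r>1$.*

*(b) If $\varphi(x)\to0$ as $x\to\infty$, the Braess ratio for angles is infinite.*

*The infinite ratios already occur for outputs at a single generator.*

**Proof.** Suppose that $x\psi(x)$ is bounded and tends to zero at infinity. For $\sigma>0$, the number $\lambda\psi^\sigma(\lambda)$ is the average of $\omega^2\psi(\omega^2)$ against

$$\frac{\sigma\lambda}{\pi\big((\lambda-\omega^2)^2+\sigma^2\omega^2\big)}.$$

By (8), this is a probability density. It tends to zero locally uniformly as $\lambda\to\infty$. Hence $\lambda\psi^\sigma(\lambda)\to0$, which also holds for $\sigma=0$. Letting $y\to\infty$ in Proposition 10 gives $q=\infty$. This proves (b), with $\psi=\varphi/x$, and the case $r>1$ of (a).

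For $0\le r\le1$, the function $\varphi$ is Stieltjes, by the characterization used in Lemma 3. Taking $g=\varphi$ gives $\mathcal B\le\chi^{-r}$ for $\sigma=0$. Increasing $\sigma$ only removes instances, so this bound holds for every $\sigma$.

Put $f=\varphi^\sigma$. By (8), $0<f\le\varphi$. Iterating $f(\chi x)\le qf(x)$ gives

$$q^{-k}f(1)\le f(\chi^{-k})\le\tau^{-2r}\chi^{kr}\qquad(k\ge1).$$

Hence $\mathcal B\ge q\ge\chi^{-r}$. ∎

**Remark 3.** In the family of Corollary 11(a), the threshold is a spectral decay of $|\omega|^{-2}$. Reported wind power exponents lie on both sides of it: $5/3$ in Milan et al. (2013), and up to $7/3$ after geographic aggregation in Bandi (2017). The corresponding model spectra have frequency ratios $(\sec\gamma)^{5/6}$ and $\infty$.

**Corollary 12** (White disturbances). *Let $\sigma=0$. Consider independent white disturbances with intensities $\Lambda_i>0$ such that $\max_i(\Lambda_i/d_i)\le\kappa\min_i(\Lambda_i/d_i)$. Then*

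$$\mathcal S'\le\kappa\sec\gamma\cdot\mathcal S,$$

*and no smaller constant is valid for all instances and positive weights.*

**Proof.** After scaling, the envelopes are $(1,\kappa)$ for frequency and $(1/x,\kappa/x)$ for angles. Apply Theorem 1(a) with $g=1$ and $g=1/x$.

For sharpness, use the ring of Lemma 7 with $n=1$, $\ell=2$, $k_1=1$, $k_2=1/N$ and $\Phi=\sin\gamma$. Every string line then has angle exactly $\gamma$ after switching, and the first spring is a single line. Its angle variance ratio approaches $\kappa\sec\gamma/(1+1/N)$. Let $N\to\infty$ and concentrate the weights on that line. ∎

The inequality in Corollary 12 can also be deduced from the bounds of Han and Hill (2020). The ring shows that one switching action can incur both factors in full.

## 6. Numerical Examples

The paradox does not require light damping or a large grid. Take two generators with $M=D=I$ and zero injections. Lines $(0,1)$ and $(0,2)$ have capacities $16$ and $1$. Switch on line $(1,2)$ with capacity $18$. Then

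$$(L^{-1})_{11}=\tfrac1{16},\qquad (L'^{-1})_{11}=\tfrac{19}{322},\qquad H(1)e_1=\tfrac1{144}(8,0)^T,\qquad H'(1)e_1=\tfrac1{144}(7,6)^T.$$

By Lemma 2 and its derivative with respect to $a^2$, the values of $2J(e_1;\psi D)$ for $\psi=1$, $1/x$, $1/(1+x)$ and $1/(1+x)^2$ are

$$1,\qquad(L^{-1})_{11},\qquad H(1)_{11},\qquad\tfrac32\|H(1)e_1\|^2.$$

Partial fractions give the following ratios of variance after switching to variance before.

| Disturbance spectrum | Frequency of generator 1 | Angle across line $(0,1)$ |
|---|---|---|
| $1$ | $1$ | $152/161\approx0.94$ |
| $(1+\omega^2)^{-1}$ | $7/8$ | $241/161\approx1.50$ |
| $(1+\omega^2)^{-2}$ | $85/64\approx1.33$ | $\approx1.83$ |

Under white noise, neither variance rises. Under OU noise, the frequency variance falls but the angle variance rises by half. Under the smoother disturbance, both rise. This agrees with Theorem 8 and Corollary 9.

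## 7. Conclusion

In the linearized lossless model, the harm that switching on lines can cause is bounded through the response of one machine. The bound is exact over linear outputs for uniform disturbances, and also for nonuniform disturbances when damping is unrestricted. With uniform disturbances and fixed line weights, frequency variance is protected precisely for mixtures of OU spectra. Among bounded continuous spectra, only white noise protects both frequency and angles, so a switching plan chosen by the white-noise $\mathcal H_2$ norm should be checked against the actual spectrum.

Two values remain undetermined in general: the exact ratio for nonuniform disturbances with a positive lower limit on damping, and the exact ratio for a single bus. Losses, voltage dynamics and large disturbances are outside the model.
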